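\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\B{\mathbb{B}}
\def\ph{\varphi}
\def\ve{\varepsilon}
\def\lm{\lambda}
\def\ox{\bar{x}}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\co}{co}
\numberwithin{equation}{section}

\begin{document}
\title{\bf Existence of Proximal Points in Banach Spaces\\ via a Local Kadec--Klee Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} We determine the separable Banach spaces in which a lower semicontinuous function with a strong global minimizer can have proximal mappings with nowhere dense domains for arbitrarily large parameters. We also determine those in which a closed bounded set can have nearest points for only a nowhere dense set of outside points. Each phenomenon is excluded exactly when the space is reflexive and its norm has the Kadec--Klee property on some nonempty open set. In every other separable space, any prox-bounded lower semicontinuous function has an arbitrarily small perturbation that keeps prescribed local minimizers and loses all nontrivial proximal points on a dense open set. In nonreflexive spaces there are weakly lower semicontinuous examples. For Lebesgue--Bochner spaces we prove a zero--one law: either proximal points always exist generically, or some bounded Lipschitz function has none at all.
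\end{quote}

\section{Introduction}

Proximal mappings were introduced by Moreau \cite{Moreau} together with the envelopes that bear his name. The envelope $e_\lm\ph$ is the optimal value of a regularized problem, and the proximal mapping $P_\lm\ph$ gives its solutions. In infinite dimensions such solutions need not exist, and then an exact proximal step cannot be taken.

This issue arises in the work of Khanh, Khoa, Mordukhovich, and Phat \cite{KKMP} on local minimizers of Moreau envelopes. Their Theorem~3.5 contains the error bound
\begin{equation}\label{eb}
e_\lm\ph(x)-e_\lm\ph(\ox)\ge\frac{1}{2\lm}d^2\big(x;P_\lm\ph(x)\big)
\end{equation}
around a minimizer $\ox$. When $\ox$ is a global minimizer, \eqref{eb} holds at $x$ if and only if $P_\lm\ph(x)\ne\emptyset$. Nonemptiness is secured in \cite{KKMP} by assuming that the space is reflexive and the function is weakly sequentially lower semicontinuous (l.s.c.). It is stressed in \cite[Remark~3.4]{KKMP} that the matter depends on the given norm. This leads one to ask what remains, {\em for a given norm}, when either assumption is dropped.

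The classical results concern indicator functions, that is, nearest points in closed sets. Following Stechkin \cite{Stechkin}, Lau \cite{Lau} proved that nearest points exist generically in every reflexive space with the Kadec--Klee property. Konyagin \cite{Konyagin} proved that every other Banach space contains a closed set for which existence fails on {\em some} nonempty open set. Borwein and Fitzpatrick \cite{BF} gave a unified account of both theorems, and Penot \cite{Penot} obtained density results for proximal mappings; see also the surveys \cite{BG,Cobzas}.

Konyagin's theorem does not say how much of the space can be lost. In $c_0$ there are closed bounded convex sets in which no outside point has a nearest point \cite{ET}. In spaces with the Radon--Nikod\'ym property, and so in reflexive spaces, this cannot happen for any nonempty closed bounded set \cite{BF}. Duda \cite{Duda} showed that nearest points in $\ell^2$ need not exist almost everywhere, but there they still exist on a residual set. We know of no earlier criterion that decides when the set of existence can be small in the topological sense.

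Our {\em main result}, Theorem~\ref{main}, gives such a criterion for {\em every norm on every separable Banach space}. If the space is reflexive and the norm has the Kadec--Klee property on {\em some} nonempty open set, then each nonempty closed bounded set has nearest points generically in some open set outside it. Otherwise, each such set can be enlarged by an arbitrarily small amount so that existence fails on a {\em dense open} subset of the complement. The same condition governs proximal mappings of functions with strong minimizers. For weakly closed sets and weakly l.s.c.\ functions, the exact condition is reflexivity.

For $\ell^p(Y)$ and $L^p([0,1];Y)$, separable or not, we also find the exact condition under which proximal points can be absent altogether. As a by-product, the question of Borwein and Fitzpatrick on the density of nearest points in the boundary of a closed set, recorded in \cite{BG}, has a negative answer in a classical reflexive space with its usual norm.

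Section~\ref{sec:prelim} fixes the terminology and states the known facts that we use. Section~\ref{sec:open-sets} proves the existence results. Section~\ref{sec:nowhere} contains the perturbation theorem and the main characterization. Section~\ref{sec:empty} treats Lebesgue--Bochner spaces, and Section~\ref{sec:questions} lists what we have not settled.

\section{Preliminaries}\label{sec:prelim}

Throughout, $X$ is a nonzero real Banach space with unit sphere $S_X$. Open and closed balls are written $B_r(x)$ and $\B_r(x)$. We put $d(x;C):=\inf_{y\in C}\|x-y\|$, with $d(x;\emptyset)=\infty$, and $a_+:=\max\{a,0\}$. For a proper function $\ph\colon X\to(-\infty,\infty]$ and $\lm>0$, let
$$
e_\lm\ph(x):=\inf_{w\in X}\Big\{\ph(w)+\frac1{2\lm}\|w-x\|^2\Big\}.
$$
The set of points attaining this infimum is $P_\lm\ph(x)$, and $\dom P_\lm\ph:=\{x\mid P_\lm\ph(x)\ne\emptyset\}$. The function $\ph$ is {\em prox-bounded} if $e_\lm\ph$ is finite somewhere for some $\lm>0$. The supremum of such $\lm$ is its {\em threshold} $\lm_\ph$.

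If $\iota_C$ is the indicator function of a nonempty closed set $C$, then $P_\lm\iota_C(x)$ is the set of nearest points to $x$ in $C$, whatever $\lm$ is. The {\em existence set} of $C$ is
$$
E(C):=\{x\in X\setminus C\mid x\text{ has a nearest point in }C\}.
$$
A set is {\em somewhere dense} if its closure has nonempty interior.

\begin{Proposition}\label{known}
Let $\ph$ be proper, l.s.c., and prox-bounded, and let $0<\lm<\lm_\ph$.

{\bf(i)} {\rm\cite[Proposition~3.3]{JTZ}} The function $e_\lm\ph$ is finite and continuous on $X$.

{\bf(ii)} {\rm\cite[Proposition~3.3]{KKMP}} If $X$ is reflexive and $\ph$ is weakly sequentially l.s.c.\ on $X$, then $\dom P_\lm\ph=X$.

{\bf(iii)} {\rm\cite{BP}} If $X$ is reflexive and $f\colon X\to\R$ is continuous, then for all $x$ in a dense set there is $q\in X^*$ with $f(x+h)\ge f(x)+\la q,h\ra-o(\|h\|)$.
\end{Proposition}

We also use the Bishop--Phelps theorem, by which norm-attaining functionals are dense in the dual of any Banach space, and James' theorem, by which every nonreflexive space has a functional that does not attain its norm; see \cite{Fabian}. The Moreau--Rockafellar sum rule is needed in the following form. If $A_1,A_2$ are closed bounded convex sets with $A_1\cap{\rm int}\,A_2\ne\emptyset$, then each $q\in X^*$ can be written as $q_1+q_2$ with
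\begin{equation}\label{sumrule}
\sup_{A_1\cap A_2}q=\sup_{A_1}q_1+\sup_{A_2}q_2.
\end{equation}

\begin{Definition}
{\bf(i)} A point $x\in X$ is a {\em Kadec--Klee point} if every sequence $x_n$ that converges weakly to $x$ with $\|x_n\|\to\|x\|$ converges in norm. These points form a cone $K(X)$. The space is {\em Kadec--Klee} if $K(X)=X$, and {\em somewhere Kadec--Klee} if $K(X)$ has nonempty interior.

{\bf(ii)} A point $\ox\in\dom\ph$ is a {\em strong local minimizer} of $\ph$ with modulus $\sigma>0$ if $\ph(w)\ge\ph(\ox)+\frac\sigma2\|w-\ox\|^2$ for all $w$ near $\ox$. It is a {\em strong global minimizer} if this holds for all $w\in X$.
\end{Definition}

\section{Existence on Open Sets}\label{sec:open-sets}

The first lemma is Lau's argument, as arranged in \cite{BF}, written for Moreau envelopes. It records the one point at which the Kadec--Klee property is needed.

\begin{Lemma}\label{lau}
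Let $X$ be reflexive, let $\ph$ be proper, l.s.c., and bounded below, and let $\lm>0$. There is a dense $G_\delta$ set $\Omega\subset X$ with the following property. If $x\in\Omega$, if a minimizing sequence for $e_\lm\ph(x)$ converges weakly to $w$, and if $x-w\in K(X)$, then $w\in P_\lm\ph(x)$.
\end{Lemma}
\begin{proof}
For $0<\delta\le1$, let $W(x,\delta)$ be the set of $w$ with $\ph(w)+\frac1{2\lm}\|w-x\|^2<e_\lm\ph(x)+\delta$. These sets are uniformly bounded when $x$ ranges over a bounded set. By continuity of $e_\lm\ph$, we therefore have $W(x',\delta/2)\subset W(x,\delta)$ for $x'$ near $x$. It follows that the set $\Omega_m$ of points $x$ for which
$$
\sup_{w\in W(x,\delta)}\big(\|x-w\|-\la x^*,x-w\ra\big)<\frac1m\quad\text{for some }\delta\in(0,1]\text{ and some }\|x^*\|\le1
$$
is open. Put $\Omega:=\bigcap_m\Omega_m$.

To prove density, take $x$ and $q$ as in Proposition~\ref{known}(iii) for $f=e_\lm\ph$. Let $w_n$ be a minimizing sequence with $r_n:=\|x-w_n\|\to r$. Given $\theta>0$, for all sufficiently small $h$ and all $n$ we have
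$$
\la q,h\ra-\theta\|h\|\le e_\lm\ph(x+h)-e_\lm\ph(x)\le\frac1{2\lm}\big(\|x-w_n+h\|^2-r_n^2\big)+\alpha_n,
$$
where $\alpha_n\to0$ does not depend on $h$. Substitute $h=ty$ with $y\in S_X$, and then $h=-t(x-w_n)$. Letting in turn $n\to\infty$, $t\downarrow0$, and $\theta\downarrow0$, we obtain
$$
\|q\|\le r/\lm\quad\text{and}\quad\liminf_n\la q,x-w_n\ra\ge r^2/\lm.
$$
If $q=0$, then $r=0$, and we put $x^*:=0$. Otherwise put $x^*:=q/\|q\|$. In both cases $r_n-\la x^*,x-w_n\ra\to0$. The functional $x^*$ does not depend on the sequence, and every minimizing sequence has a subsequence along which $r_n$ converges. Hence $x\in\Omega$.

Finally, let $x\in\Omega$, and let a minimizing sequence $w_n$ converge weakly to $w$. The definition of $\Omega_m$ gives $\limsup_n\|x-w_n\|\le\|x-w\|+1/m$ for every $m$. Thus $\|x-w_n\|\to\|x-w\|$. If $x-w\in K(X)$, then $w_n\to w$ in norm, and lower semicontinuity yields $w\in P_\lm\ph(x)$.
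\end{proof}

\begin{Proposition}\label{positive}
Let $X$ be reflexive and somewhere Kadec--Klee.

{\bf(i)} For every nonempty closed bounded set $C$, the set $E(C)$ is residual in a nonempty open set.

{\bf(ii)} There are a nonempty open cone $Q$ and a number $\kappa>0$, depending only on $X$, with the following property. If an l.s.c.\ function $\ph$ has a strong global minimizer $\ox$ with modulus $\sigma$, and if $\lm\sigma\ge\kappa$, then $\dom P_\lm\ph$ is residual in $\ox+Q$.
\end{Proposition}
\begin{proof}
Choose $u\in S_X$ and $c\in(0,1/2)$ with $B_{2c}(u)\subset K(X)$. Then
\begin{equation}\label{cone}
x-w\in K(X)\quad\text{whenever }t>0,\ x\in B_{ct}(tu),\ \|w\|\le ct.
\end{equation}
By reflexivity, each minimizing sequence below has a weakly convergent subsequence.

For (i), take $t$ with $C\subset\B_{ct}(0)$. The ball $B_{ct}(tu)$ misses $C$, so \eqref{cone} and Lemma~\ref{lau} applied to $\iota_C$ give the claim.

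For (ii), let $Q:=\bigcup_{t>0}B_{ct}(tu)$ and $\kappa:=4/c^2$. We may assume that $\ox=0$ and $\ph(0)=0$. If $x\in B_{ct}(tu)$ and $w$ is the weak limit of a minimizing sequence, then
$$
\frac\sigma2\|w\|^2\le e_\lm\ph(x)\le\frac1{2\lm}\|x\|^2.
$$
Hence $\|w\|\le2t/\sqrt{\lm\sigma}\le ct$, and \eqref{cone} and Lemma~\ref{lau} apply again.
\end{proof}

\section{Nonexistence on Dense Open Sets}\label{sec:nowhere}

This section shows that the hypothesis of Proposition~\ref{positive} is exact. We start from Konyagin's example \cite{Konyagin,BF}, a family of flat discs that approach a hyperplane without reaching it. We need such a set to be arbitrarily small and to lie in a prescribed direction. In nonreflexive spaces this is achieved by applying the Bishop--Phelps theorem in the bidual.

\begin{Lemma}\label{discs}
Let $X$ be separable, and suppose that it is not both reflexive and somewhere Kadec--Klee. Given $u\in S_X$ and $\tau\in(0,1)$, there are $x^*\in S_{X^*}$, $\rho\in(0,1)$, and a closed set $M\subset\B_\tau(u)$ such that
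\begin{equation}\label{flat}
\la x^*,y\ra>1\ \text{ for }y\in M,\qquad d(\xi;M)=1-\la x^*,\xi\ra\ \text{ for }\xi\in\B_\rho(0).
\end{equation}
If $X$ is nonreflexive, then $M$ can be chosen convex.
\end{Lemma}
\begin{proof}
Put $A:=\B_1(0)\cap\B_{\tau/4}(u)$. We first find $x^*\in S_{X^*}$, $\gamma>0$, and $u_n\in A$ with $\la x^*,u_n\ra\to1$ such that
\begin{align}
&\|u_n-u_m\|\ge2\gamma\ \text{ for }n\ne m&&\text{if $X$ is reflexive},\label{sep}\\
&\lim_{m\to\infty}d\big(y;\co\{u_n\mid n\ge m\}\big)\ge\gamma\ \text{ for all }y\in X&&\text{if $X$ is nonreflexive}.\label{tail}
\end{align}

Suppose that $X$ is reflexive. Then $K(X)$ has empty interior, so there is $u'\in S_X\setminus K(X)$ with $\|u'-u\|\le\tau/8$. Choose $y_n\in S_X$ converging weakly to $u'$ with $\inf_n\|y_n-u'\|>0$, and choose $x^*\in S_{X^*}$ with $\la x^*,u'\ra=1$. The points $u_n:=u'+\frac\tau{16}(y_n-u')$ lie in $A$, converge weakly to $u'$, and have no norm convergent subsequence. Hence a subsequence satisfies \eqref{sep} for some $\gamma>0$.

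Suppose that $X$ is nonreflexive. Then $X^{**}\setminus X$ is open and dense in $X^{**}$. The Bishop--Phelps theorem for the space $X^*$ gives $\zeta\in S_{X^{**}}\setminus X$ and $x^*\in S_{X^*}$ with $\|\zeta-u\|<\tau/4$ and $\zeta(x^*)=1$. For any $q\in X^*$, formula \eqref{sumrule} yields
$$
\sup_Aq=\|q_1\|+\la q_2,u\ra+\frac\tau4\|q_2\|\ge\zeta(q_1)+\zeta(q_2)=\zeta(q).
$$
By separation, $\zeta$ lies in the weak$^*$ closure of $A$. Let $\gamma:=d(\zeta;X)/2$, and let $\{y_j\}$ be dense in $X$. Choose $q_j\in S_{X^*}$ with $\zeta(q_j)-\la q_j,y_j\ra>\gamma$. We can then pick $u_n\in A$ with
$$
\la x^*,u_n\ra>1-1/n\quad\text{and}\quad\la q_j,u_n-y_j\ra>\gamma\ \text{ for all }j\le n.
$$
This proves \eqref{tail} for $y=y_j$. The limit in \eqref{tail} is a $1$-Lipschitz function of $y$, so the inequality holds for all $y$.

In either case, set $v_n:=(1+1/n)u_n/\la x^*,u_n\ra$ for large $n$. Then $v_n-u_n\to0$ and $\la x^*,v_n\ra=1+1/n$. Omitting finitely many indices, we may assume that $\la x^*,u_n\ra\ge1/2$ and $v_n\in\B_{\tau/2}(u)$. In the reflexive case we may also assume that $\|v_n-v_m\|\ge\gamma$ for $n\ne m$. In the nonreflexive case \eqref{tail} holds for $\{v_n\}$ as well. Fix $\rho>0$ with $6\rho<\min\{\gamma,\tau\}$, put $D:=\ker x^*\cap\B_{3\rho}(0)$, and define
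$$
M:=\bigcup_n(v_n+D)\ \text{ if $X$ is reflexive},\qquad M:=\overline{\co}\,\bigcup_n(v_n+D)\ \text{ otherwise}.
$$
In both cases $M\subset\B_\tau(u)$.

In the first case the discs are uniformly separated, so $M$ is closed, and $x^*>1$ on $M$. In the second case $x^*\ge1$ on $M$. Suppose that $y\in M$ and $\la x^*,y\ra=1$. Along convex combinations that converge to $y$, the total weight of the discs with $n<m$ tends to zero for each fixed $m$. Hence $d(y;\co\{v_n\mid n\ge m\})\le3\rho<\gamma$ for all $m$, which contradicts \eqref{tail}. This proves the first part of \eqref{flat}, and with it the inequality $d(\xi;M)\ge1-\la x^*,\xi\ra$.

For the reverse inequality, let $\|\xi\|\le\rho$. The vector $h_n:=\xi-\la x^*,\xi\ra u_n/\la x^*,u_n\ra$ belongs to $D$, and
$$
\|v_n+h_n-\xi\|=\frac{1+1/n-\la x^*,\xi\ra}{\la x^*,u_n\ra}\,\|u_n\|\to1-\la x^*,\xi\ra.
$$
This completes the proof.
\end{proof}

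Each copy of $M$ removes proximal points on a small ball, but it may create new ones elsewhere. Nonattainment can also be destroyed by arbitrarily small later changes, or by taking the closure at the end. We handle both difficulties by keeping a closed forbidden set and making each change small in proportion to the distance from that set. If no permitted change lowers the envelope on a given open set, then that set needs no treatment at all.

\begin{Theorem}[\bf removal of proximal points]\label{perturb}
Let $X$ be separable, and suppose that it is not both reflexive and somewhere Kadec--Klee. Let $\ph$ be proper, l.s.c., and prox-bounded. Take a nonempty countable set $\Lambda\subset(0,\lm_\ph)$, a closed and possibly empty set $S\subset X$, and $\ve\in(0,1)$. Put $m(w):=\min\{1,d(w;S)\}$. Then there is a proper l.s.c.\ function $\psi$ with the following properties.

{\bf(i)} $\inf\{\ph(z)\mid\|z-w\|\le\ve m(w)\}\le\psi(w)\le\ph(w)$ for all $w\in X$.

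{\bf(ii)} For each $\lm\in\Lambda$, we have $P_\lm\psi(x)\subset\{x\}\cup S$ for all $x$ in a dense open subset of $X$.

{\bf(iii)} If $\ph$ is an indicator function, then so is $\psi$.

{\bf(iv)} If $X$ is nonreflexive and $\ph$ is convex, then $\psi$ is weakly l.s.c.

{\bf(v)} Local minimizers of $\ph$ that lie in $S$ are local minimizers of $\psi$. Strong ones with modulus $\sigma$ remain strong with modulus $(1-\ve)^2\sigma$.
\end{Theorem}
\begin{proof}
Equip $X\times\R$ with the sum norm, and put $\ve_k:=9^{-k}\ve$ for $k\ge0$. Fix a countable base of nonempty open subsets of $X$. Let $(V_k,\lm_k)$, $k\ge1$, list all pairs consisting of a basic set and an element of $\Lambda$.

\medskip
{\bf Step 1: the induction.} We construct increasing sequences of closed sets $G_k,F_k\subset X\times\R$ such that
\begin{equation}\label{inv}
G_k\cap F_k\subset S\times\R.
\end{equation}
Let $G_0$ be the closure of $\{(w,\ph(w))\mid w\in\dom\ph\}$, so that $G_0\subset\epi\ph$. Let $F_0:=S\times\R$. Write
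$$
\ph_k(w):=\inf\{s\mid(w,s)\in G_k\},\qquad g_k(w,s):=\min\big\{1,d\big((w,s);F_k\big)\big\}.
$$
The functions $g_k$ are $1$-Lipschitz and nonincreasing in $k$. Also $\ph_0=\ph$ and $g_0(w,s)=m(w)$. Each step will add to $G_{k-1}$ at most one set of the form $M_k\times\{t\}$. Hence, for $\lm\in\Lambda$, the envelope $e_\lm\ph_k$ is the minimum of $e_\lm\ph$ and finitely many functions $t+\frac1{2\lm}d^2(\cdot;M_j)$. In particular, it is finite and continuous.

At step $k$, write $\lm:=\lm_k$. Call the step {\em active} if there are $x\in V_k$ and $(z,t)\in G_{k-1}$ such that
\begin{equation}\label{active}
t+\frac1{2\lm}\big(\|z-x\|-\eta\big)_+^2<e_\lm\ph_{k-1}(x),\quad\text{where }\eta:=\ve_kg_{k-1}(z,t).
\end{equation}
If the step is not active, put $G_k:=G_{k-1}$, $F_k:=F_{k-1}$, and $U_k:=V_k$.

Suppose that the step is active. Since $t+\frac1{2\lm}\|z-x\|^2\ge e_\lm\ph_{k-1}(x)$, we have $z\ne x$ and $\eta>0$. Choose $r$ with
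$$
\big(\|z-x\|-\eta\big)_+<r<\|z-x\|\quad\text{and}\quad t+\frac{r^2}{2\lm}<e_\lm\ph_{k-1}(x).
$$
Apply Lemma~\ref{discs} with $u:=(z-x)/\|z-x\|$ and with $\tau$ so small that $\|z-x\|-r+r\tau<\eta$. Take $M$ convex if $X$ is nonreflexive. Then
\begin{equation}\label{near}
M_k:=x+rM\subset B_\eta(z).
\end{equation}
The function $\nu_k:=t+\frac1{2\lm}d^2(\cdot;M_k)$ is continuous, and $\nu_k(x)=t+r^2/(2\lm)$ by \eqref{flat}. Hence there are $\beta>0$ and an open ball $U_k\subset V_k\cap B_{r\rho}(x)$ on which $\nu_k\le e_\lm\ph_{k-1}-\beta$. Define
$$
h_k(w):=\sup_{x'\in U_k}\Big\{\nu_k(x')-\frac1{2\lm}\|w-x'\|^2\Big\},\quad w\in X.
$$
Since $U_k$ is bounded, $h_k$ is finite and locally Lipschitz. Now put
$$
G_k:=G_{k-1}\cup\big(M_k\times\{t\}\big),\qquad F_k:=F_{k-1}\cup\{(w,s)\mid s\le h_k(w)\}.
$$

We check \eqref{inv}. The choice of $U_k$ gives $h_k\le\ph_{k-1}-\beta$, so the hypograph of $h_k$ misses $G_{k-1}$. The set $M_k\times\{t\}$ misses $F_{k-1}$ by \eqref{near}, because $\eta<g_{k-1}(z,t)$. Finally, let $w=x+ry$ with $y\in M$, and put $b:=r(\la x^*,y\ra-1)>0$. By \eqref{flat},
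$$
\|w-x'\|\ge\la x^*,w-x'\ra=d(x';M_k)+b\quad\text{for all }x'\in U_k.
$$
Thus $h_k(w)\le t-b^2/(2\lm)<t$, so the two added sets miss each other. This proves \eqref{inv}.

\medskip
{\bf Step 2: control of all later changes.} We claim that for every $k\ge0$ and every $(y,s)\in\bigcup_jG_j$ there is $z\in X$ with
\begin{equation}\label{chain}
(z,s)\in G_k\quad\text{and}\quad\|y-z\|\le\frac{\ve_k}4\,g_k(y,s).
\end{equation}
We may assume that $(y,s)\in G_j$ with $j>k$. Using \eqref{near} repeatedly, we find points $y_j=y,y_{j-1},\ldots,y_k$ with $(y_i,s)\in G_i$ and
$$
\|y_i-y_{i-1}\|\le\ve_ig_{i-1}(y_{i-1},s)\le\ve_ig_k(y_{i-1},s)\quad\text{for }k<i\le j.
$$
Here $y_{i-1}:=y_i$ whenever $(y_i,s)\in G_{i-1}$. Since $g_k$ is $1$-Lipschitz, $g_k(y_i,s)\ge(1-\ve_i)g_k(y_{i-1},s)$. As $\prod_{i\ge1}(1-\ve_i)\ge1/2$, it follows that $g_k(y_{i-1},s)\le2g_k(y,s)$. Summing and using $\sum_{i>k}\ve_i=\ve_k/8$ gives \eqref{chain} with $z:=y_k$.

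Let $G$ be the closure of $\bigcup_jG_j$. By \eqref{chain} and continuity,
\begin{equation}\label{limit}
d\big((y,s);G_k\big)\le\frac{\ve_k}4\,g_k(y,s)\quad\text{for all }(y,s)\in G.
\end{equation}
Since $G_k$ is closed and $g_k$ vanishes on $F_k$, we conclude from \eqref{inv} that
\begin{equation}\label{avoid}
G\cap F_k\subset G_k\cap F_k\subset S\times\R\quad\text{for all }k\ge0.
\end{equation}

\medskip
{\bf Step 3: the function $\psi$.} Put $\psi(w):=\inf\{s\mid(w,s)\in G\}$. Then $\psi\le\ph_k\le\ph$ for all $k$. To prove the lower bound in (i), take $(w,s)\in G$. If $w\in S$, then $(w,s)\in G_0$ by \eqref{limit}, and so $s\ge\ph(w)$. If $w\notin S$, take $(w_n,s_n)\in\bigcup_jG_j$ converging to $(w,s)$. By \eqref{chain} with $k=0$, there are $z_n$ such that $\ph(z_n)\le s_n$ and, for large $n$, $\|z_n-w\|\le\ve m(w)$. This proves (i).

By (i) and prox-boundedness, $\psi$ is bounded below on bounded sets. Since $G$ is closed, it follows that $\psi$ is proper and l.s.c., and that $(w,\psi(w))\in G$ for every $w\in\dom\psi$.

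\medskip
{\bf Step 4: proof of (ii).} Fix $k\ge1$ and write $\lm:=\lm_k$. Take any $x\in U_k$ and any $y\in\dom\psi$ with $y\notin\{x\}\cup S$. By \eqref{avoid}, we have $(y,\psi(y))\notin F_k$. We show that $y\notin P_\lm\psi(x)$.

If step $k$ is active, then $\psi(y)>h_k(y)$. Therefore
$$
\psi(y)+\frac1{2\lm}\|y-x\|^2>\nu_k(x)\ge e_\lm\ph_k(x)\ge e_\lm\psi(x).
$$

If step $k$ is not active, then $G_k=G_{k-1}$ and $g_k=g_{k-1}$. Let $(w,s)\in\bigcup_jG_j$, and take $z$ from \eqref{chain} for this point. Then $g_k(z,s)\ge\frac34g_k(w,s)$, so
$$
\|z-x\|-\ve_kg_k(z,s)\le\|w-x\|-\frac{\ve_k}2\,g_k(w,s).
$$
The failure of \eqref{active} for $x$ and $(z,s)$ now gives
$$
s+\frac1{2\lm}\Big(\|w-x\|-\frac{\ve_k}2\,g_k(w,s)\Big)_+^2\ge e_\lm\ph_k(x).
$$
By continuity this holds for all $(w,s)\in G$, and in particular for $(y,\psi(y))$. At that point both $\|y-x\|$ and $g_k$ are positive. Hence
$$
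\psi(y)+\frac1{2\lm}\|y-x\|^2>e_\lm\ph_k(x)\ge e_\lm\psi(x).
$$

Thus $P_\lm\psi(x)\subset\{x\}\cup S$ on $U_k$ in both cases. For fixed $\lm\in\Lambda$, the union of the sets $U_k$ with $\lm_k=\lm$ is open and meets every basic set. This proves (ii).

\medskip
{\bf Step 5: the remaining assertions.} If $\ph$ is an indicator function, then every $G_k$ lies in $X\times\{0\}$, and so does $G$. This gives (iii).

By \eqref{limit} and the inclusions $\epi\ph_k\subset\epi\psi$,
$$
\epi\psi=\bigcap_k\big\{(w,s)\;\big|\;d\big((w,s);\epi\ph_k\big)\le\ve_k\big\}.
$$
Under the assumptions of (iv), each $\epi\ph_k$ is a finite union of closed convex sets. The same is then true of each set in this intersection. Hence $\epi\psi$ is weakly closed.

Finally, let $\ox\in S$. By (i), $\psi(\ox)=\ph(\ox)$, and each point $z$ in the infimum in (i) satisfies $(1-\ve)\|w-\ox\|\le\|z-\ox\|\le(1+\ve)\|w-\ox\|$. This gives (v).
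\end{proof}

We can now state the main result.

\begin{Theorem}[\bf characterization of somewhere dense existence]\label{main}
For a separable Banach space $X$, the following assertions are equivalent.

{\bf(i)} $X$ is reflexive and somewhere Kadec--Klee.

{\bf(ii)} For every nonempty closed bounded set $C$, the set $E(C)$ is residual in some nonempty open set.

{\bf(iii)} For every nonempty closed bounded set $C$, the set $E(C)$ is somewhere dense.

{\bf(iv)} For every l.s.c.\ function $\ph$ with a strong global minimizer, $\dom P_\lm\ph$ is somewhere dense for all sufficiently large $\lm$.

\noindent If these assertions fail, then for every nonempty closed set $A$ and every $\ve>0$ there is a closed set $C$ such that $A\subset C\subset\{x\mid d(x;A)\le\ve\}$ and $E(C)$ is nowhere dense.

When restricted to weakly closed sets and weakly l.s.c.\ functions, each of {\rm(ii)--(iv)} is equivalent to the reflexivity of $X$.
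\end{Theorem}
\begin{proof}
Proposition~\ref{positive} shows that (i) implies (ii) and (iv). Clearly (ii) implies (iii). Suppose now that (i) fails.

Apply Theorem~\ref{perturb} to $\iota_A$ with $S=\emptyset$ and $\Lambda=\{1\}$, assuming as we may that $\ve<1$. We get $\psi=\iota_C$ for a closed set $C$ satisfying the stated inclusions. On a dense open set, the only possible nearest point to $x$ is $x$ itself. Hence $E(C)$ is nowhere dense. Taking $A=\{0\}$ shows that (iii) fails.

Next apply Theorem~\ref{perturb} to $\frac12\|\cdot\|^2$ with $S=\{0\}$, $\Lambda=\{1,2,\ldots\}$, and $\ve=1/4$. The resulting function satisfies
\begin{equation}\label{squeeze}
\frac9{32}\|w\|^2\le\psi(w)\le\frac12\|w\|^2\quad\text{for all }w\in X,
\end{equation}
so the origin is a strong global minimizer of $\psi$. For $x\ne0$ and $\lm\ge1$, the choice $w=x/(1+\lm)$ gives
$$
e_\lm\psi(x)\le\frac{\|x\|^2}{2(1+\lm)}<\min\Big\{\psi(x),\ \psi(0)+\frac{\|x\|^2}{2\lm}\Big\}.
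$$
Thus neither $x$ nor $0$ belongs to $P_\lm\psi(x)$. By Theorem~\ref{perturb}(ii), $\dom P_\lm\psi$ is nowhere dense for every $\lm\in\Lambda$, and (iv) fails.

If $X$ is nonreflexive, then $\iota_{\{0\}}$ and $\frac12\|\cdot\|^2$ are convex, so both counterexamples are weakly l.s.c.\ by Theorem~\ref{perturb}(iv). If $X$ is reflexive, the restricted assertions follow from Proposition~\ref{known}(ii).
\end{proof}

\begin{Remark}
{\bf(a)} Condition (i) is strictly weaker than the condition of Lau and Konyagin. On $\R\times\ell^2$ with the norm $\max\{|t|,\|y\|_2\}$, every point with $|t|<\|y\|_2$ is a Kadec--Klee point. The point $(1,0)$ is not, as the sequence $(1,e_n)$ shows.

{\bf(b)} Condition (i) fails for the equivalent norm $\max\{\|x^+\|_2,\|x^-\|_2\}$ on $\ell^2$. Indeed, finitely supported vectors with $\|x^+\|_2\ne\|x^-\|_2$ are dense. For each of them there is $t\ne0$ such that $x+te_n$ has the same norm as $x$ for all large $n$.

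{\bf(c)} For bounded sets, ``nowhere dense'' cannot be improved to ``empty'' in any space with the Radon--Nikod\'ym property \cite{BF}.

{\bf(d)} For the function in \eqref{squeeze} and $\lm\in\Lambda$, the origin minimizes $e_\lm\psi$, yet \eqref{eb} fails on a dense open set. By Proposition~\ref{positive}(ii), under condition (i) the bound \eqref{eb} holds generically on a fixed open cone at any strong global minimizer once $\lm\sigma\ge\kappa$.
\end{Remark}

\section{A Zero--One Law for Lebesgue--Bochner Spaces}\label{sec:empty}

Without a growth condition on the function, proximal points may disappear completely. Separability is not needed in this section. The first lemma is a version of Konyagin's example for functions, valid at all centers simultaneously.

\begin{Lemma}\label{block}
Let $Y$ be a Banach space that is not both reflexive and Kadec--Klee, and let $\delta>0$. There are a $2$-Lipschitz function $f\colon Y\to\R$ with $f(0)=0$ and a vector $a\in S_Y$ such that:

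{\bf(i)} $f(y-ta)\le f(y)-t/2$ for all $y\in Y$ and $t\ge0$;

{\bf(ii)} $f$ does not attain its infimum on any closed ball of radius at least $\delta$.
\end{Lemma}
\begin{proof}
If $Y$ is nonreflexive, let $f\in S_{Y^*}$ be a functional that does not attain its norm, and choose $a\in S_Y$ with $f(a)\ge1/2$.

Otherwise there are $a,u_n\in S_Y$ and $\gamma>0$ such that $u_n\to a$ weakly and $\|u_n-a\|\ge\gamma$. Choose $y^*,q_n\in S_{Y^*}$ with $\la y^*,a\ra=1$ and $\la q_n,u_n-a\ra\ge\gamma$. By reflexivity we may assume that $q_n$ converges weakly to some $q$. The functionals $y_n^*:=q_n-q$ are weakly null, have norm at most $2$, and satisfy $\liminf_n\la y_n^*,u_n\ra\ge\gamma$. Define
$$
\omega(y):=\frac18\inf_{n\ge1}\Big\{\frac1n+\big(\gamma\delta-|\la y_n^*,y\ra|\big)_+\Big\},\qquad f:=y^*+\omega-\omega(0).
$$
The function $\omega$ is $\frac14$-Lipschitz, which gives (i) and the Lipschitz bound for $f$. It is positive everywhere, because $\la y_n^*,y\ra\to0$ for each $y$. On the other hand, $\omega(y-ru_n)\to0$ whenever $r\ge\delta$. Thus $y^*+\omega$ is strictly larger than $\la y^*,y\ra-r$ on $\B_r(y)$ and tends to this number along $y-ru_n$. This proves (ii).
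\end{proof}

\begin{Remark}
The lemma already settles the case of a fixed parameter in every Banach space. Suppose that $z\in P_\lm f(x)$, and put $r:=\|z-x\|$. Then $z$ minimizes $f$ on $\B_r(x)$, so $r<\delta$. Comparing $z$ with $z-ta$ as $t\downarrow0$ gives $r\ge\lm/2$. Hence $\dom P_\lm f=\emptyset$ for all $\lm\ge2\delta$. The next theorem treats all parameters at once.
\end{Remark}

\begin{Theorem}[\bf zero--one law]\label{bochner}
Let $1<p<\infty$, and let $X$ be linearly isometric to $\ell^p(X)$. This includes $\ell^p(Y)$ and $L^p([0,1];Y)$ for every Banach space $Y$. The following assertions are equivalent.

{\bf(i)} $X$ is reflexive and Kadec--Klee.

{\bf(ii)} For every proper l.s.c.\ function $\ph$ that is bounded below and every $\lm>0$, the set $\dom P_\lm\ph$ is residual in $X$.

{\bf(iii)} For every bounded Lipschitz function $\ph$, there are $x\in X$ and $\lm>0$ with $P_\lm\ph(x)\ne\emptyset$.

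{\bf(iv)} $E(C)\ne\emptyset$ for every nonempty closed set $C\ne X$.
\end{Theorem}
\begin{proof}
Lemma~\ref{lau} shows that (i) implies (ii), and (ii) clearly implies (iii) and (iv). Suppose that (i) fails. It suffices to construct counterexamples on $\ell^p(X)$. Choose $\delta_k>0$ with $2^k\delta_k^{p-1}\to0$. Take $f_k$ and $a_k$ from Lemma~\ref{block} for $X$ and $\delta_k$, and define the $2$-Lipschitz function
$$
\Phi(x):=\sum_{k\ge1}2^{-k}f_k(x_k),\quad x=(x_k)\in\ell^p(X).
$$

We claim that $\Phi$ does not attain its infimum on any ball $\B_R(x)$ with $R>0$. Let $z\in\B_R(x)$ and $r_k:=\|z_k-x_k\|$. If $r_k\ge\delta_k$ for some $k$, then Lemma~\ref{block}(ii) lets us lower $\Phi$ by moving $z_k$ within $\B_{r_k}(x_k)$. The new point stays in $\B_R(x)$.

Otherwise $r_k<\delta_k$ for all $k$. Let $z^k$ be obtained from $z$ by replacing $z_k$ with $z_k-\delta_ka_k$. Then
$$
\Phi(z^k)\le\Phi(z)-2^{-k-1}\delta_k,\qquad\|z^k-x\|\le\big(R^p+(2\delta_k)^p\big)^{1/p}\le R+\frac{(2\delta_k)^p}{pR^{p-1}}.
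$$
Moving $z^k$ radially back into $\B_R(x)$ raises $\Phi$ by at most $2(2\delta_k)^p/(pR^{p-1})$. This is smaller than $2^{-k-1}\delta_k$ for large $k$, and the claim follows.

Put $\ph:=\arctan\Phi$. A point $z\in P_\lm\ph(x)$ with $z\ne x$ would minimize $\Phi$ on $\B_{\|z-x\|}(x)$, which is impossible. The point $x$ is not proximal either, since $\ph$ decreases at a linear rate from $x$ in the direction $(-a_1,0,0,\ldots)$. Hence (iii) fails.

The closed set $C:=\{\Phi\le0\}$ contains $0$ but not $(a_1,0,0,\ldots)$. Suppose that $z\in C$ is nearest to some $x\notin C$, and put $R:=\|z-x\|$. Then $\Phi>0$ on $B_R(x)$, so $\Phi\ge0\ge\Phi(z)$ on $\B_R(x)$. This contradicts the claim, and so (iv) fails.
\end{proof}

\begin{Remark}
Consider pairs of functions on $[0,1]$ with the norm $\big(\int_0^1\max\{f^2,g^2\}\big)^{1/2}$. This is $L^2([0,1];Y)$ for the plane $Y$ with the maximum norm, and it is isomorphic to a Hilbert space. If $r_n$ are the Rademacher functions, then the unit vectors $(1,r_n)$ converge weakly, but not in norm, to the unit vector $(1,0)$. By Theorem~\ref{bochner}, this reflexive space contains a nonempty closed proper subset in which no outside point has a nearest point. This is the example announced in the introduction.
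\end{Remark}

\section{Open Questions}\label{sec:questions}

We have characterized nowhere dense existence in all separable Banach spaces, and total nonexistence in spaces isometric to their $\ell^p$-powers. Our arguments leave the following questions open.

\medskip
$\bullet$ Does Theorem~\ref{main} hold without separability? The existence half does, but the proof of Theorem~\ref{perturb} uses a countable base.

\medskip
$\bullet$ Which nonreflexive spaces contain a closed bounded {\em convex} set with nowhere dense existence set? Our sets are only weakly closed.

\medskip
$\bullet$ Can $\Lambda$ in Theorem~\ref{perturb} be the whole interval $(0,\lm_\ph)$, as it can for indicator functions? Can the restriction $\lm\sigma\ge\kappa$ in Proposition~\ref{positive}(ii) be removed if one asks only for a somewhere dense domain?

\medskip
$\bullet$ Which geometric condition on an arbitrary reflexive norm is equivalent to assertion (iv) of Theorem~\ref{bochner}?

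\end{document}
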